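# On the Asymptotic Excess Error of Higher-Order Maximum Margin Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum margin Bayesian networks (MMBNs) can be inconsistent even when their graph is correct. For two classes they are consistent on the fully connected graph, which has exponentially many parameters. We determine how fast the inconsistency vanishes along a hierarchy of intermediate models. An MMBN of order $d$ treats every $d$-tuple of features as a single feature, so its size is polynomial for fixed $d$. We consider two classes, finite-valued features and the unregularized margin objective. If the data come from a Bayesian network of in-degree at most $k$, the asymptotic error exceeds the Bayes error by $O((k/d)^{1/4})$. This bound does not depend on the number of features, their cardinalities or the true parameters. For every fixed $k\ge2$, the rate $d^{-1/4}$ is optimal. It relies on the local normalization of the true network: for unnormalized networks of the same in-degree, the worst-case rate is $\Theta(1/\log d)$. For naive Bayes data, it lies between $\Omega(d^{-3/2})$ and $O(1/d)$.

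## 1 INTRODUCTION

Maximum margin Bayesian networks (MMBNs) are Bayesian network (BN) classifiers whose parameters maximize a margin criterion (Guo et al., 2005; Pernkopf et al., 2012). Tschiatschek and Pernkopf (2013) asked whether they reach the Bayes error as the training set grows. They proved that this holds for two classes and fully connected graphs. They also gave examples in which it fails although the model can represent the true distribution.

A fully connected graph has a parameter for every feature vector. Their results therefore leave open whether maximum margin (MM) learning can be guaranteed to come close to the Bayes error with a model of polynomial size. We answer this question for two classes and models with interactions among $d$ features. The table shows the worst-case asymptotic excess over the Bayes error, for finite-valued features and without regularization.

| True distribution | Worst-case excess error at order $d$ |
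|---|---|
| BN of in-degree one, e.g. naive Bayes | $\Omega(d^{-3/2})$ and $O(1/d)$ |
| BN of fixed in-degree $k\ge2$ | $\Theta(d^{-1/4})$ |
| Unnormalized network of fixed in-degree $k\ge2$ | $\Theta(1/\log d)$ |

The number of features appears nowhere. To guarantee excess error $\varepsilon$ on all BNs of fixed in-degree $k\ge 2$, an order proportional to $\varepsilon^{-4}$ is necessary and sufficient. On unnormalized networks, the required order is $\exp(\Theta(1/\varepsilon))$. Local normalization, usually regarded as an obstacle to MM learning, thus gives an exponential advantage when the data satisfy it. The lower bounds concern the classification error of exact optimizers.

Section 2 introduces the setting and Section 3 states the results. Sections 4 and 5 prove the two sharp rates, and Section 6 treats naive Bayes data. Section 7 discusses related work and Section 8 concludes.

## 2 BACKGROUND

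### 2.1 Notation

Let $C\in\{-1,+1\}$ be the class and $\mathbf X=(X_1,\dots,X_n)$ the features, with finite state spaces $\mathrm{sp}(X_i)$. For a distribution $\mathrm P(C,\mathbf X)$ we write

$$a(\mathbf x)=\mathrm P(+1,\mathbf x),\qquad b(\mathbf x)=\mathrm P(-1,\mathbf x),\qquad L=\log(a/b),\qquad \nu=\sqrt{ab}.$$

The Bayes classifier is $s=\operatorname{sign}L$, with $s=1$ if $a=b$. We abbreviate $\nu[g]=\sum_{\mathbf x}\nu(\mathbf x)g(\mathbf x)$. The symbol $\lesssim$ hides a universal constant. Auxiliary notation is local to each section.

Let $\mathcal B_k$ be the set of distributions represented by a BN in which every node has at most $k$ parents, with $C$ counting as a parent. Let $\mathcal U_k\supseteq\mathcal B_k$ be the set of distributions proportional to a product of arbitrary nonnegative tables on such a graph, one for each node and its parents. In both sets, the number of features and their cardinalities are unrestricted.

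### 2.2 MMBNs of Order $d$

Let $\mathcal F_d$ be the linear span of the functions that depend on at most $d$ features. A *network of order $d$* is a naive Bayes network over the compound features $\mathbf X_S$ with $|S|=\min(d,n)$.

Its possible log-odds are exactly the functions $f=\sum_Sf_S\in\mathcal F_d$. Indeed, we can take class-conditional tables proportional to $\exp(cf_S/2)$ and pass their normalizers to the class prior (Wettig et al., 2003). The space $\mathcal F_d$ contains the log-odds of every BN with positive tables and in-degree at most $d$. For binary features, it is the function space of the inhomogeneous polynomial kernel of degree $d$.

The objective of Pernkopf et al. (2012) is $\sum_{c,\mathbf x}\mathrm P(c,\mathbf x)\min(\gamma,cf(\mathbf x))$ with $\gamma>0$. After dividing $f$ by $\gamma$, maximizing it amounts to the linear program

$$\underset{f\in\mathcal F_d}{\text{minimize}}\quad\Phi_{\mathrm P}(f)=\sum_{\mathbf x}\big[a\,(1-f)_++b\,(1+f)_+\big].\tag{1}$$

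We call a solution an *MMBN of order $d$*. Let $e_d(\mathrm P)$ be the largest excess of the error of $\operatorname{sign}f$ over the Bayes error, taken over all solutions $f$ and all ways of breaking ties.

**Lemma 1.** *The minimum in (1) is attained and is continuous in $\mathrm P$. If $\mathrm P'$ is close enough to $\mathrm P$ and its support contains that of $\mathrm P$, then every solution for $\mathrm P'$ is a solution for $\mathrm P$.*

*Proof.* The hyperplanes $f(\mathbf x)=\pm1$ cut $\mathcal F_d$ into finitely many polyhedra. None contains a line, and all hinge terms are affine on each. Every $f$ is a convex combination of vertices of its polyhedron plus a recession direction, along which each hinge term has nonnegative slope. The minimum is therefore a minimum over a fixed finite set of vertices, which proves the first claim.

If $f$ is optimal for $\mathrm P'$, its vertices are optimal for $\mathrm P'$, and hence for $\mathrm P$ if the two are close. Its recession direction has slope zero on the support of $\mathrm P'$, and hence on that of $\mathrm P$. □

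Consequently, almost surely, every solution for the empirical distribution of a large enough i.i.d. training set solves (1) for the true distribution. Bounds for all solutions of (1) are thus bounds on the asymptotic error of MM learning.

### 2.3 Regret

Define the regret of the score $t$ at $\mathbf x$, and the total regret of $f$, by

$$\rho_{\mathbf x}(t)=a(1-t)_++b(1+t)_+-2\min(a,b),\qquad \rho(f)=\sum_{\mathbf x}\rho_{\mathbf x}(f(\mathbf x)).$$

Inspecting the linear pieces gives

$$\rho_{\mathbf x}(t)=|a-b|\,|t-s|\ \text{ if }|t|\le1,\qquad \rho_{\mathbf x}(t)=\min(a,b)\,|t-s|\ \text{ if }st\ge1,\tag{2}$$

$$\min\{|a-b|,a,b\}\,|t-s|\le\rho_{\mathbf x}(t)\le(a+b)(1+|t|).\tag{3}$$

A wrong decision at $\mathbf x$ adds $|a-b|$ to the error and at least $|a-b|$ to the regret. This gives the standard inequality (Zhang, 2004)

$$e_d(\mathrm P)\le\min_{f\in\mathcal F_d}\rho(f).\tag{4}$$

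By Lemma 1, it suffices to bound the right-hand side for networks with strictly positive tables. We assume positivity in all proofs of upper bounds.

## 3 ASYMPTOTIC EXCESS ERROR

**Theorem 1 (Bayesian networks).** *For $k\ge2$ and $d\ge3$,*
$$d^{-1/4}\ \lesssim\ \sup_{\mathrm P\in\mathcal B_k}e_d(\mathrm P)\ \lesssim\ (k/d)^{1/4}.$$

**Theorem 2 (Unnormalized networks).** *For $k\ge2$ and $d\ge2k$,*
$$\frac1{\log d}\ \lesssim\ \sup_{\mathrm P\in\mathcal U_k}e_d(\mathrm P)\ \lesssim\ \frac1{\log(d/k)}.$$

In both theorems, the lower bound is attained by a distribution on which *every* solution of (1) has the stated excess error. By Lemma 1, this distribution can be made strictly positive by perturbing its tables. Its number of features and their cardinalities depend on $d$.

**Theorem 3 (In-degree one).** *For $d\ge1$,*
$$d^{-3/2}\ \lesssim\ \sup_{\mathrm P\in\mathcal B_1}e_d(\mathrm P)\ \lesssim\ d^{-1}.$$

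The three-class example of Tschiatschek and Pernkopf (2013) has no features, so no increase of $d$ can repair the multi-class MM objective. Pairwise training does inherit our guarantee.

**Corollary 1.** *Let the true distribution be a BN of in-degree at most $k$ with any finite number of classes. Solve (1) for each pair of classes, and predict a class with the most pairwise wins. The excess error is $\lesssim|\mathrm{sp}(C)|^2(k/d)^{1/4}$.*

## 4 PROOFS OF THE UPPER BOUNDS

### 4.1 A Consequence of Local Normalization

In a BN, the size of the log-odds is controlled by a second function of the same order.

**Lemma 2.** *For a BN with positive tables and in-degree at most $k$, we have $L\in\mathcal F_k$. Moreover, there is a nonnegative $U\in\mathcal F_k$ with*

$$\nu[e^{U/2}]\le1,\qquad \nu[e^{\theta L-6\theta^2U}]\le1\quad\text{for all }|\theta|\ge1.\tag{5}$$

*Proof.* For a child $X_i$ of $C$, let $p_i$ and $q_i$ be its conditional distributions given its other parents and $C=+1$ or $C=-1$, respectively. Put $\ell_i=\log(p_i/q_i)$. Let $\ell_0$ be the log-odds of $C$ given $Pa(C)$. Then $L=\ell_0+\sum_i\ell_i$. Define

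$$g_i=\log\cosh(\ell_i/2),\qquad h_i=1-\sum_{x_i}\sqrt{p_iq_i},\qquad U=|\ell_0|+\sum_i(g_i+h_i).$$

Each summand of $L$ and $U$ depends on at most $k$ features.

Fix a child and the values of its feature parents, and drop the index. Let $\mathbb E$ denote expectation under $\mu=(p+q)/2$. Since $\sqrt{pq}=\mu e^{-g}$, we have $\mathbb Ee^{-g}=1-h$. Thus

$$\sum_{x_i}\sqrt{pq}\,e^{(g+h)/2}=e^{h/2}\,\mathbb Ee^{-g/2}\le e^{h/2}\sqrt{1-h}\le1.\tag{6}$$

Let $z=\tanh(\ell/2)=(p-q)/(p+q)$. Then $\mathbb Ez=0$ and $z^2=1-e^{-2g}$, so $z^2\le2g$ and $\mathbb Ez^2\le2h$. Comparing derivatives in $|\ell|$ shows that $|\ell-2z|\le2g$. With $y=2\theta z$,

$$\sum_{x_i}\sqrt{pq}\,e^{\theta\ell-6\theta^2(g+h)}\overset{(a)}\le e^{-6\theta^2h}\,\mathbb Ee^{y-y^2/2}\overset{(b)}\le e^{-6\theta^2h}(1+4\theta^2h)\le1,\tag{7}$$

where (a) uses $\sqrt{pq}\le\mu$, $\theta\ell\le y+2\theta^2g$ and $y^2/2\le4\theta^2g$, and (b) uses $e^{y-y^2/2}\le1+y+y^2/2$ for all real $y$.

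The factor of $\nu$ that belongs to $C$ is at most $e^{-|\ell_0|/2}$. It therefore stays at most one after multiplication by $e^{|\ell_0|/2}$ or by $e^{\theta\ell_0-6\theta^2|\ell_0|}$. Now sum out the features in reverse topological order. Use (6) or (7) at the children of $C$, and normalization at all other features. This gives (5). □

### 4.2 Proof of the Upper Bound in Theorem 1

If $d<3k$, take $f=0$. Otherwise let $m=\lfloor(d/k-1)/2\rfloor$, so that $m\ge d/(5k)$. We construct a polynomial of degree at most $2m+1$ in $(L,U)$ with regret $\lesssim m^{-1/4}$. Such a polynomial lies in $\mathcal F_d$. Set

$$\lambda=m^{1/4},\qquad Z=12\lambda(U+1),\qquad R=B\lambda m,\qquad B=2176.$$

**Construction.** We use two classical facts (DeVore and Lorentz, 1993).

- There is an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $m$ and has first absolute moment $\lesssim1/m$ (the Jackson kernel).
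- A polynomial of degree at most $m$ that is bounded by one on $[-1,1]$ is bounded by $\cosh(m\operatorname{arcosh}|y|)\le(2|y|)^m$ at every $|y|\ge1$.

Let $\xi,\xi'$ be independent with the Jackson density. Write $u=R\sin^2(\varphi/2)$ and $v=R\sin^2(\varphi'/2)$ with $\varphi,\varphi'\in[0,\pi]$, and define

$$G(u,v)=\mathbb E\operatorname{sign}\Big(\sin^2\frac{\varphi+\xi}2-\sin^2\frac{\varphi'+\xi'}2\Big).$$

This is an even trigonometric polynomial in each angle. Hence it is a polynomial of degree at most $m$ in each of $u$ and $v$, and $|G|\le1$ on $[0,R]^2$.

The sign inside the expectation equals $\operatorname{sign}(u-v)$ unless $|\xi|+|\xi'|\ge|\varphi-\varphi'|$. Also, $|u-v|\le\sqrt{R(u+v)/2}\,|\varphi-\varphi'|$. Markov's inequality therefore gives

$$|u-v|\,\big|G(u,v)-\operatorname{sign}(u-v)\big|\lesssim\frac{\sqrt{R(u+v)}}m\qquad\text{on }[0,R]^2.\tag{8}$$

From now on $G$ stands for $G(Z+L,Z-L)$. Our polynomial is

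$$f=G+LQ,\qquad Q=2\Big(\frac{128(Z^2+L^2)}{R^2}\Big)^m.$$

Adding $LQ$ moves the score towards the Bayes decision, so it can increase only the hinge term of the less probable class. Hence

$$\rho_{\mathbf x}(f)\le\rho_{\mathbf x}(G)+\nu|L|Q.\tag{9}$$

**The cost of $Q$.** Put $V=1+U+|L|$. We have $\nu[e^{|L|/2}]=\sum\max(a,b)\le1$. With (5) and the Cauchy–Schwarz inequality, this gives $\nu[e^{V/4}]\le e^{1/4}$. Since $Q\le2(136V/(Bm))^{2m}$,

$$\nu[(1+|L|)Q]\lesssim\Big(\frac{136}{Bm}\Big)^{2m}4^{2m}(2m+1)!\lesssim m\,4^{-m}.\tag{10}$$

We now distinguish three cases for $\mathbf x$, using $a+b\le2\nu e^{|L|/2}$ throughout.

**Case 1: $Z\le R/2$ and $|L|\le Z$.** Both arguments of $G$ lie in $[0,R]$. We have $|a-b|\le2(a+b)|L|/(1+|L|)$. By (2) and (8),

$$\rho_{\mathbf x}(G)\lesssim\frac{a+b}{1+|L|}\cdot\frac{\sqrt{RZ}}m\lesssim\frac1\lambda\,(a+b)\frac{\sqrt{U+1}}{1+|L|}.$$

If $U\le2|L|$, the last fraction is at most one. Otherwise $(a+b)\sqrt{U+1}\le2\nu e^{U/4}\sqrt{U+1}\le4\nu e^{U/2}$. By (5), the sum of $\rho_{\mathbf x}(G)$ over this case is $\lesssim1/\lambda$.

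**Case 2: $Z\le R/2$ and $w=|L|-Z>0$.** Both arguments of $G$ lie in $[-w,R+w]$. Apply the growth bound in each variable, with $\operatorname{arcosh}(1+2t)\le2\sqrt t$. This yields

$$|G|\le\exp\big(4m\sqrt{w/R}\big)=\exp\big(4\sqrt{\lambda^3w/B}\big)\le\exp(\lambda w/2+\lambda^2).$$

By (3),

$$\rho_{\mathbf x}(G)\le4\nu\exp\big(|L|/2+\lambda w/2+\lambda^2\big)\le4e^{-5\lambda^2}\,\nu\,e^{\lambda|L|-6\lambda^2U}.$$

By (5) with $\theta=\pm\lambda$, the sum over this case is at most $8e^{-5\lambda^2}$.

**Case 3: $Z>R/2$.** The growth bound gives $|G|\le(8(Z+|L|)/R)^{2m}$, so $1+|G|\le Q$. If $|L|\ge1$, then $sf\ge1$ and we use (2). If $|L|<1$, then $a+b\le3\nu$ and we use (3). Either way,

$$\rho_{\mathbf x}(f)\le3\nu(1+|L|)Q.$$

Combining the three cases with (9) and (10) gives $\rho(f)\lesssim1/\lambda$. The bound follows from (4). □

### 4.3 Proof of Corollary 1

For classes $c\ne c'$, put $a=\mathrm P(c,\cdot)$ and $b=\mathrm P(c',\cdot)$. The preceding proofs need only total mass $\sum(a+b)\le1$. Each pairwise solution therefore has regret $\lesssim(k/d)^{1/4}$.

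In a tournament, a player with the most wins reaches every other player by a chain of at most two wins. Apply this to the predicted class $\hat c$ and a Bayes optimal class $c^*$. Telescoping along the chain bounds $\mathrm P(c^*,\mathbf x)-\mathrm P(\hat c,\mathbf x)$ by the sum of the pairwise regrets at $\mathbf x$. Summing over $\mathbf x$ proves the claim. □

### 4.4 Proof of the Upper Bound in Theorem 2

Here we use only that $L\in\mathcal F_k$. Let $m=\lfloor d/(2k)\rfloor$ and $\Omega=\sum_{l=1}^m1/(\pi l)\gtrsim\log(d/k)$. If $\Omega<1$, take $f=0$. Otherwise define

$$E(t)=\prod_{l=1}^m\Big(1+\frac{\mathrm it}{\pi l}\Big),\qquad S(t)=\frac{\operatorname{Im}E(t)}{\Omega t},\qquad p(t)=\frac{\int_0^tS^2}{\int_0^1S^2}.$$

Then $p$ is an odd increasing polynomial of degree at most $2m-1$, and $p(1)=1$.

For $t>0$ we have $1\le|E(t)|^2\le\sinh(t)/t\le e^t$. For $0<t\le1/\Omega$, the argument of $E(t)$ lies in $[\pi\Omega t/4,\Omega t]$, so $S(t)\ge1/2$. It follows that $\int_0^1S^2\ge1/(4\Omega)$ and $p'(t)\le4e^t/(\Omega t^2)$. Integrating,

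$$0\le1-p(t)\le\frac{4e}{\Omega t}\quad(0<t\le1),\qquad 0\le p(t)-1\le\frac{4e^t}\Omega\quad(t\ge1).$$

Now $|a-b|\le(a+b)|L|/2$ and $\min(a,b)\le(a+b)e^{-|L|}$. By (2), the function $p(L)\in\mathcal F_d$ has regret $\lesssim(a+b)/\Omega$ at every $\mathbf x$. The bound follows from (4). □

## 5 EXAMPLES ATTAINING THE RATES

We first construct a one-dimensional problem on which MM learning makes errors. We then embed it into networks of in-degree two.

### 5.1 A One-Dimensional Problem

Fix $D\ge3$, $M=\lceil(D-1)/2\rceil$, $T\ge1$ and $\kappa_1,\dots,\kappa_M\ge0$. Put

$$\Lambda(\tau)=\prod_{l=1}^M(1+\kappa_l^2\tau^2),\qquad \omega=\sum_{l=1}^M\kappa_l+\frac MT,$$

and assume $\omega\ge1$. For distinct points $\tau_0,\dots,\tau_{D+1}$, let $\Pi(\tau)=\prod_j(\tau-\tau_j)$ and $\psi_j=\Pi'(\tau_0)/\Pi'(\tau_j)$. The divided difference identity gives

$$\sum_j\psi_j\,p(\tau_j)=0\quad\text{for every polynomial $p$ of degree at most }D.\tag{11}$$

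**Lemma 3.** *There are distinct rational points with $1/\omega\lesssim\tau_0\le1$ and $\tau_0\le|\tau_j|\le T$ for all $j$, such that*

$$\Delta:=\sum_j\psi_j\operatorname{sign}\tau_j\in(3/2,\,2),\qquad \sum_j|\psi_j|\Lambda(\tau_j)<5.$$

*Proof.* Let $\beta_l=(\kappa_l^2+T^{-2})^{1/2}$, so that $\sum_l\beta_l\le\omega$. Consider

$$W(\tau)=\operatorname{Re}\prod_{l=1}^M\Big(\sqrt{1-\tau^2/T^2}+\mathrm i\beta_l\tau\Big)^2.$$

This is an even polynomial of degree at most $2M$ with $W(0)=1$. On $(-T,T)$ it equals $\Lambda\cos\vartheta$, where

$$\vartheta=2\sum_l\vartheta_l,\qquad \vartheta_l=\arctan\frac{\beta_l\tau}{\sqrt{1-\tau^2/T^2}}.$$

As $\vartheta$ increases from $-M\pi$ to $M\pi$, the polynomial $W$ has $2M$ simple zeros in $(-T,T)$. At a zero $\sigma>0$,

$$\sigma\vartheta'(\sigma)\ge\sum_l\sin2\vartheta_l\ge|\sin\vartheta|=1.$$

By symmetry, $|\sigma W'(\sigma)|\ge\Lambda(\sigma)$ at every zero. Moreover,

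$$\sum_\sigma\sigma^{-2}=-W''(0)\le\vartheta'(0)^2\le4\omega^2.\tag{12}$$

Take these zeros as $\tau_3,\dots,\tau_{D+1}$, omitting the largest one if $D-1$ is odd. Let $\widetilde W(\tau)=\prod_{j\ge3}(1-\tau/\tau_j)$. An omitted factor is at most two at the other zeros, so $|\tau_j\widetilde W'(\tau_j)|\ge\Lambda(\tau_j)/2$ for $j\ge3$.

Set $(\tau_0,\tau_1,\tau_2)=(\varepsilon,-\varepsilon,9\varepsilon)$ with $\varepsilon$ rational and $\eta=\varepsilon\omega$ small. By (12), $|\tau_j|\ge1/(2\omega)$ for $j\ge3$, and $\widetilde W=1+O(\eta)$ on $[-9\varepsilon,9\varepsilon]$. Therefore

$$\psi_1=-\tfrac45+O(\eta),\qquad \psi_2=-\tfrac15+O(\eta),\qquad |\psi_j|\Lambda(\tau_j)\lesssim\frac{\varepsilon^2}{\tau_j^2}\quad(j\ge3).$$

The last terms sum to $O(\eta^2)$ by (12), and $\Lambda=1+O(\eta^2)$ at the first three points. So $\Delta=8/5+O(\eta)$ and $\sum_j|\psi_j|\Lambda(\tau_j)=2+O(\eta)$, with universal constants.

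Choose $\eta$ within a factor two of a sufficiently small universal constant. By continuity, the remaining points can be moved to nearby rationals. □

Fix the points of Lemma 3.

**Lemma 4.** *For every $\Gamma\ge1$ there is a positive rational probability vector $(m_j)$ with the following property. Let $A_0,\dots,A_{D+1}$ be disjoint sets of feature vectors with $L=\tau_j$ on $A_j$. Suppose that their class masses $a_j=\sum_{A_j}a$ and $b_j=\sum_{A_j}b$ satisfy, for some $\zeta>0$,*

$$\min(a_j,b_j)\ge\frac{\zeta m_j}{\Gamma\Lambda(\tau_j)}\ \text{ for all }j,\qquad a_0\le\Gamma\zeta m_0.\tag{13}$$

*Let $f$ be a function such that*

1. *the means $\bar f_j=\mathbb E[f\mid A_j]$ are the values at $\tau_j$ of a polynomial of degree at most $D$, and*
2. *on $\bigcup_jA_j$, the total regret of $f$ is at most that of $p(L)$, for every polynomial $p$ of degree at most $D$.*

*Then the errors of $\operatorname{sign}f$ on $A_0$ contribute $\gtrsim\zeta/(\Gamma^3\omega)$ to the excess error.*

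*Proof.* For $j\ne0$, choose rational ratios $m_j/m_0$ between $2\Gamma^2|\psi_j|\Lambda(\tau_j)$ and twice that value. Then $m_0\ge1/(1+20\Gamma^2)$.

Put $s_j=\operatorname{sign}\tau_j$, $\delta=a_0-b_0$ and $c_j=\min\{|a_j-b_j|,a_j,b_j\}$. We have $\tau_0b_0\le\delta\le\tau_0a_0$ and $c_j\ge\tau_0\min(a_j,b_j)$. By (13),

$$c_j>|\psi_j|\,\delta\quad(j\ne0),\qquad \delta\gtrsim\frac\zeta{\Gamma^3\omega}.$$

Let $p$ interpolate the values $s_j$ at the $D+1$ points with $j\ne0$. By (11), $p(\tau_0)=1-\Delta\in(-1,1)$. So $p(L)$ has regret $\delta\Delta$ on $\bigcup_jA_j$.

The regret of $f$ on $A_0$ is at least $\delta(1-\bar f_0)$, with equality only if $|f|\le1$ there. By (11), $1-\bar f_0=\Delta+\sum_{j\ne0}\psi_j(\bar f_j-s_j)$. Using (3) on the other sets, the regret of $f$ on $\bigcup_jA_j$ is at least

$$\delta\Delta+\sum_{j\ne0}(c_j-|\psi_j|\delta)\,\mathbb E\big[|f-s_j|\ \big|\ A_j\big].$$

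By assumption 2 it is at most $\delta\Delta$. Hence $f=s_j$ on $A_j$ for $j\ne0$, $|f|\le1$ on $A_0$, and $\bar f_0=1-\Delta<-1/2$. Thus $f<0$ on at least half of the mass of $A_0$, which adds at least $\delta/2$ to the error. □

### 5.2 Computing Inside a Network

Our examples need features that depend on many earlier features. The next lemma computes them with in-degree two, without revealing anything further to functions of order $d$. It adapts the secret-sharing idea of Ishai et al. (2003).

**Lemma 5.** *Let $C,V_1,\dots,V_N$ be finite-valued and generated in this order. Suppose that each $V_i$ either is drawn from a table with at most two parents, or is a deterministic function of $V_1,\dots,V_{i-1}$. Then their distribution is a marginal of a BN of in-degree at most two with the following properties.*

1. *The additional features are independent of $C$ given $\mathbf V$.*
2. *For any $d$ features, their conditional distribution given $\mathbf V$ depends on at most $d$ of the $V_i$.*
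3. *Each $V_i$ of the deterministic kind has one parent.*

*Proof.* We use vector spaces over the field with two elements. Let $\mathbf e_i$ be the indicator vector of the history $(V_1,\dots,V_i)$ among all possible histories, with $\mathbf e_0=1$. There are linear maps $A_{i,v}$ with $\mathbf e_i=A_{i,V_i}\mathbf e_{i-1}$. For a deterministic $V_i$, there is also a linear map $B_i$ such that $B_i\mathbf e_{i-1}$ is the indicator vector of $V_i$.

We store $\mathbf e_i$ as a sum of $d+1$ shares $u_{i,1},\dots,u_{i,d+1}$, starting from the constants $1,0,\dots,0$. At stage $i$ we create the following nodes, for levels $j=1,\dots,d+1$.

- If $V_i$ is deterministic, we create $o_{i,j}=o_{i,j-1}+B_iu_{i-1,j}$ with $o_{i,0}=0$, and read $V_i$ from $o_{i,d+1}$. Otherwise we draw $V_i$ from its table.
- We create $t_{i,j}=A_{i,V_i}u_{i-1,j}$.
- We draw independent uniform masks $r_{i,1},\dots,r_{i,d}$, and set $r_{i,0}=r_{i,d+1}=0$.
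- We create $\delta_{i,j}=r_{i,j-1}+r_{i,j}$ and $u_{i,j}=t_{i,j}+\delta_{i,j}$.

Every node has at most two parents. The shares always sum to $\mathbf e_i$, so $(C,\mathbf V)$ has the required distribution and is independent of the masks. This proves properties 1 and 3.

The prefix sums $\pi_{i,j}=\sum_{j'\le j}u_{i,j'}$ satisfy $\pi_{i,j}=A_{i,V_i}\pi_{i-1,j}+r_{i,j}$. Given $\mathbf V$, they are therefore independent and uniform for $i\ge1$ and $1\le j\le d$.

Any $d$ selected features miss some level $j_0$. Put $\pi'_{i,j}=\pi_{i,j}$ for $j<j_0$, and $\pi'_{i,j}=\pi_{i,j}+\mathbf e_i$ for $j\ge j_0$. Then $\pi'_{i,0}=\pi'_{i,d+1}=0$, and the array $\pi'$ is independent of $\mathbf V$. For $j\ne j_0$,

$$u_{i,j}=\pi'_{i,j}+\pi'_{i,j-1},\qquad r_{i,j}=\pi'_{i,j}+A_{i,V_i}\pi'_{i-1,j},\qquad o_{i,j}=B_i\pi'_{i-1,j}+\mathbf 1[j>j_0]\,B_i\mathbf e_{i-1}.$$

These nodes, and hence also $t_{i,j}$ and $\delta_{i,j}$, are functions of $\pi'$ and $V_i$ alone. This proves property 2. □

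We can also hide a random choice $\Xi$ with finitely many values and rational probabilities. Start with $d+1$ independent uniform *seeds* in a suitable cyclic group, and let $\Xi$ be a function of their sum. Suppose that later variables depend on the seeds only through $\Xi$. Then any $d$ seeds are uniform and independent of $C$, $\Xi$ and those later variables.

### 5.3 Proof of the Lower Bound in Theorem 1

**Choice of the points.** Take $D=2d$, so that $M=d$. Let $\lambda=\lfloor(d/3)^{1/4}\rfloor$ and $T=\lambda^3$. Let $2\lambda^2$ of the $\kappa_l$ equal $1/\lambda$, let $\lambda^4$ of them equal $2/T$, and let the rest be zero. Then $1\le\omega\le52\lambda$.

Put $H(\tau)=1+\tau^2/\lambda^2$. We have $\log(1+y)\ge y/(1+y)$ for $y\ge0$, and $1+4y\ge e^y$ on $[0,1]$. Hence

$$\Lambda(\tau)\ge\exp\Big(\frac{2\tau^2}{H(\tau)}+H(\tau)-1\Big)\qquad(|\tau|\le T).\tag{14}$$

Take the points $\tau_j$ of Lemma 3 and the probabilities $m_j$ of Lemma 4, for a universal $\Gamma$ specified below. Write $H_j=H(\tau_j)$. Choose a small rational $w>0$ such that all $\tau_j/w$ and all $K_j=H_j/w^2$ are even integers. Let $n_0\ge\max(d,\max_jK_j)$.

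**The example.** The class is uniform. The features are generated as follows.

1. Seeds determine a hidden choice $\Xi$. It consists of an index $J$ with distribution $(m_j)$, and a uniformly random set of $K_J$ active positions among $1,\dots,n_0$.
2. The deterministic feature $I_i$ indicates whether position $i$ is active.
3. The feature $E_i$ has parents $C$ and $I_i$. It is zero at inactive positions. At active positions it takes the value $e\in\{\pm1\}$ with probability proportional to $\exp(Cew/2)$.
4. With $S=\sum_iE_i$, the deterministic feature $Y$ equals $wS-\tau_J$ if this lies in $[1,2]$, and equals zero otherwise.
5. The feature $Z$ has parents $C$ and $Y$. It takes the value $z\in\{\pm1\}$ with probability proportional to $\exp(CzY/2)$.
6. The last features are the deterministic triples $E_i'=(E_i,Y,Z)$.

Lemma 5 turns this into a distribution in $\mathcal B_2$, with log-odds $L=wS+ZY$. For each $y\in[1,2]\cap2w\mathbb Z$, call $\{Y=y,Z=-1\}$ a *cell*. A cell is partitioned into the sets $A_j$ on which $J=j$, and $L=\tau_j$ on $A_j$.

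**The masses.** Given $J=j$ and $C=c$, the variable $wS$ is asymptotically normal as $w\to0$, with mean $cH_j/2$ and variance $H_j$. By the local de Moivre–Laplace theorem,

$$\mathrm P(wS=y+\tau_j\mid J=j,C=c)=\frac{(2+o(1))\,w}{\sqrt{2\pi H_j}}\exp\Big(-\frac{(y+\tau_j-cH_j/2)^2}{2H_j}\Big),$$

uniformly in $y$ and in the finitely many $j$ and $c$.

For small $w$ this probability is $\lesssim w$. It is also $\gtrsim w\exp(-2\tau_j^2/H_j-H_j)$, because the square is at most $3(4+\tau_j^2+H_j^2/4)$ and $H_j^{-1/2}\ge e^{-H_j/2}$. Moreover, $\mathrm P(Z=-1\mid C,Y)\ge1/(1+e^2)$. By (14), condition (13) holds in every cell with $\zeta=w$ and a universal $\Gamma$.

**The solutions.** Let $f$ solve (1), and let $g=\mathbb E[f\mid\Xi,\mathbf E,Y,Z]$. By Lemma 5 and the property of the seeds, $g$ is a sum of functions that each depend on $(Y,Z)$ and at most $d$ of the $E_i$. Because of the features $E_i'$, every such sum belongs to $\mathcal F_d$.

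Fix a cell. Given $A_j$, the vector $\mathbf E$ is uniform among the vectors with $K_j$ nonzero entries and sum $(y+\tau_j)/w$. The probability of a pattern on $d$ positions is a constant times a product of falling factorials of the three symbol counts. It is thus a polynomial of total degree at most $d$ in $K_j$ and $\tau_j$. Since $K_j$ is a quadratic function of $\tau_j$, the mean $\mathbb E[f\mid A_j]=\mathbb E[g\mid A_j]$ is a polynomial of degree at most $2d$ in $\tau_j$. This is assumption 1 of Lemma 4.

On the cell, $L=wS-y$ and $L^2=\lambda^2(w^2\sum_i|E_i|-1)$. For any $p$ of degree at most $2d$, the function $p(L)$ is a polynomial of degree at most $d$ in these two expressions. Hence some member of $\mathcal F_d$ equals $p(L)$ on the cell and $g$ elsewhere, almost surely.

The class is independent of $\mathbf X$ given $(\Xi,\mathbf E,Y,Z)$. By Jensen's inequality, $g$ therefore has no more regret than $f$ outside the cell. Optimality of $f$ now gives assumption 2.

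By Lemma 4, every cell contributes $\gtrsim w/\lambda$ to the excess error. There are at least $1/(4w)$ cells, so the excess error is $\gtrsim1/\lambda\ge d^{-1/4}$. □

### 5.4 Proof of the Lower Bound in Theorem 2

Take $D=d$, $T=M$ and $\kappa_l=2/l$. Then $\omega\lesssim\log d$, and $\Lambda(\tau)\ge5^{\lfloor|\tau|\rfloor}\ge e^{|\tau|}/5$ on $[-T,T]$. Take $\tau_j$ and $m_j$ from Lemmas 3 and 4 with $\Gamma=20$. Choose $w>0$ such that all $\tau_j/w$ are even integers, and an even $n_0\ge\max(d,T/w)$.

Let seeds determine an index $J$ and a uniformly random vector $\mathbf E\in\{\pm1\}^{n_0}$ with $w\sum_iE_i=\tau_J$. Apply Lemma 5 to the seeds and the deterministic features $E_i$, and let $\mathrm P_0(\mathbf x)$ be the resulting distribution of the features. Define

$$\mathrm P(c,\mathbf x)\propto\mathrm P_0(\mathbf x)\prod_i\exp(cwE_i/2).$$

This adds $C$ as a second parent of each $E_i$, so $\mathrm P\in\mathcal U_2$. The log-odds are $L=w\sum_iE_i=\tau_J$.

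The added factor depends only on $(c,J)$, so it leaves the distribution of the features given $J$ unchanged. Choose the rational probabilities $\mathrm P_0(J=j)$ such that $\mathrm P(J=j)\in[m_j/2,2m_j]$. For $A_j=\{J=j\}$ we then have $\min(a_j,b_j)\ge m_je^{-|\tau_j|}/4$, and (13) holds with $\zeta=1$.

Let $f$ solve (1). The averaging argument of Section 5.3 shows that $\mathbb E[f\mid A_j]$ is a polynomial of degree at most $d$ in $\tau_j$. The sets $A_j$ cover the support, and $p(L)\in\mathcal F_d$ whenever $\deg p\le d$. Lemma 4 applies and gives excess error $\gtrsim1/\log d$. □

## 6 PROOF OF THEOREM 3

### 6.1 The Upper Bound

With in-degree one, the posterior depends only on the neighbors of $C$, and these are independent given $C$. We may therefore assume a naive Bayes distribution, and also that $d$ exceeds a universal constant. Use $p_i,q_i,\ell_i,h_i,z_i$ and $\mu_i=(p_i+q_i)/2$ from the proof of Lemma 2. Put $h=\sum_ih_i$ and $\mu=\prod_i\mu_i$. Then $\nu[1]\le e^{-h}$.

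Since $(1-t)_+\le2e^{-t/2}$, we have $\rho(L)\le\Phi_{\mathrm P}(L)\le4e^{-h}$. This settles the case $h\ge\log d$. Assume now that $h<\log d$.

**Choice of a scale.** With $\ell_i,\ell_i'$ independent copies under $\mu_i$, define

$$V(\Omega)=\sum_i\mathbb E\min\{1,\Omega^2(\ell_i-\ell_i')^2\}.$$

Let $\Omega\le d$ be maximal with $V(\Omega)\le d/16$.

The measure $\mu_i$ is the sum of $\sqrt{p_iq_i}$ and a nonnegative remainder of mass $h_i$. Also,

$$h_i=\sum_{x_i}\sqrt{p_iq_i}\,\big(\cosh(\ell_i/2)-1\big)\ge\frac18\sum_{x_i}\sqrt{p_iq_i}\,\ell_i^2.$$

Hence $V(\Omega)\le(2+16\Omega^2)h$. So either $\Omega=d$, or $V(\Omega)=d/16$ and $1/\Omega\lesssim\sqrt{h/d}$.

**A smooth classifier.** Let $\phi$ be the probability density proportional to $(\sin(t/4)/t)^4$, and let $F(t)=\int_{-t}^t\phi$. The Fourier transform of $\phi$ is supported in $[-1,1]$, so $F$ and all its derivatives are bounded by one. Moreover, $1-|F(t)|\lesssim(1+|t|)^{-3}$. Put $g=F(\Omega L)$.

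Let $\chi$ be the largest probability that $L$ lies in an interval of length $1/\Omega$, under the product distribution $\nu/\nu[1]$. Use (2), with $|a-b|\le2\nu|L|$ where $|L|\le1$. Summing over consecutive intervals gives

$$\rho(g)\lesssim e^{-h}\chi/\Omega+\Omega^{-3}.\tag{15}$$

If $\Omega=d$, this is $\lesssim1/d$. Otherwise we use the inequality of Esseen (1968). It states that a sum of independent variables $\xi_i$ lies in a given interval of length one with probability

$$\lesssim\Big(\sum_i\mathbb E\min\{1,(\xi_i-\xi_i')^2\}\Big)^{-1/2},$$

where the $\xi_i'$ are independent copies. Replacing $\mu$ by $\nu/\nu[1]$ lowers $V(\Omega)$ by at most $2h$, so $\chi\lesssim d^{-1/2}$. Thus (15) is $\lesssim e^{-h}\sqrt h/d+(h/d)^{3/2}\lesssim1/d$.

**Truncation to order $d$.** Let $f$ be the orthogonal projection of $g$ onto $\mathcal F_d$ in $L^2(\mu)$, and let $\mathbb E_i$ average over the $i$th feature. Then

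$$\begin{aligned}\|g-f\|^2&\overset{(a)}\le\sum_{|S|=d+1}\Big\|\prod_{i\in S}(\mathrm{Id}-\mathbb E_i)\,g\Big\|^2\overset{(b)}\le\sum_{|S|=d+1}\prod_{i\in S}\mathbb E\min\{4,\Omega^2(\ell_i-\ell_i')^2\}\\&\le\frac{(4V(\Omega))^{d+1}}{(d+1)!}\le(e/4)^{d+1}.\end{aligned}$$

Here (a) holds because every component of order above $d$ in the orthogonal Hoeffding decomposition occurs in some term. For (b), each term is an average of iterated differences of $F$ with steps $\Omega(\ell_i-\ell_i')$. We bound short steps by the derivative bounds and long steps by the triangle inequality, and then apply Jensen's inequality.

The densities of the two class-conditional distributions with respect to $\mu$ have squared norm $\prod_i(1+\mathbb Ez_i^2)\le e^{2h}\le d^2$. By the Cauchy–Schwarz inequality, $\rho(f)\le\rho(g)+d\,\|g-f\|\lesssim1/d$. □

### 6.2 The Lower Bound

Take $n=d+1$ features in $\{0,1\}$, with $\mathrm P(x_i\mid c)\propto\exp(c(2x_i-1)/(2n))$. Let $|\mathbf x|=\sum_ix_i$ and $l=\lceil n/2\rceil$. Choose the prior such that

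$$L=\frac{2(|\mathbf x|-l)+\theta}n,$$

where $\theta\in(0,1)$ is a small universal constant. All values of $a$ and $b$ are within universal factors of $2^{-n}$.

On the layer $|\mathbf x|=l$, the difference $a-b$ is a constant $\delta$ of order $\theta2^{-n}/n$. Elsewhere $|L|\ge1/n$. For small $\theta$, inequality (3) therefore gives $\rho(f)\ge\delta\sum_{\mathbf x}|f-s|$.

The space $\mathcal F_d$ consists of the functions with $\sum_{\mathbf x}(-1)^{|\mathbf x|-l}f(\mathbf x)=0$. For $f=s$, this sum equals $2\binom{n-1}{l-1}$. Hence $\rho(f)\ge2\delta\binom{n-1}{l-1}$ on $\mathcal F_d$.

Equality is attained by changing $s$ to $-1$ at $\binom{n-1}{l-1}$ points of the layer. This solution has excess error $\delta\binom{n-1}{l-1}\gtrsim d^{-3/2}$. □

## 7 RELATED WORK

The closest work is that of Tschiatschek and Pernkopf (2013), whose two-class consistency theorem corresponds to $d=n$. Steinwart (2002) proved consistency of support vector machines with universal kernels. Zhang (2004) and Bartlett et al. (2006) bounded the excess error by the surrogate regret. These results do not bound the approximation error of a fixed order uniformly in the number of features. Discriminative models over all $d$-tuples of features were studied by Zaidi et al. (2016), for the logistic loss.

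Dimension-free polynomial approximations of halfspaces underlie the learning algorithms of Kalai et al. (2008) and Blais et al. (2010). They assume, for example, product or log-concave feature distributions. Theorem 1 allows any dependence that a BN of bounded in-degree can express, and it assumes no anti-concentration near the decision boundary. Logarithmic approximation rates for the weight $e^{-|t|}$ go back to Freud et al. (1978). Bun and Steinke (2015) used weighted approximation to derive limits of polynomial methods in learning. Theorem 2 establishes a logarithmic rate for the classification error of MM solutions.

Several tools are borrowed:

- The sum $\sum_ih_i$ is the Hellinger process (Jacod and Shiryaev, 2003), and (7) follows the pattern of self-normalized martingale inequalities (Bercu and Touati, 2008).
- Balancing Jackson approximation against Chebyshev growth appears in Diakonikolas et al. (2010).
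- The polynomial $W$ in Lemma 3 is of Bernstein–Szegő type (Szegő, 1975).
- Averaging over permutations is due to Minsky and Papert (1969), and the masking idea in Lemma 5 to Ishai et al. (2003).
- Smoothing with a band-limited kernel, as in Section 6.1, was used by Kane et al. (2010).

## 8 CONCLUSION AND FUTURE WORK

For two classes and data from a BN of bounded in-degree, the inconsistency of unregularized MM learning can be made uniformly small by a model of fixed order. For every fixed in-degree of at least two, the worst-case excess error decays as $d^{-1/4}$. It decays only as $1/\log d$ if the true network need not be locally normalized.

We have not determined the exact rate for naive Bayes data, or the optimal dependence on $k$ in Theorem 1. Our upper bounds use all $d$-tuples of features. They make no claim about a single graph of in-degree $d$ on the original features.
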